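# The maximal number of chain control sets of affine control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal number of chain control sets is determined exactly for affine control systems on $\mathbb R^d$ with $m$ inputs, where the control range is a compact convex neighborhood of the origin. For fixed $m$ it is of order $d^m3^{d/3}$. Hence, already for a single input, exponentially many chain recurrent components of the control flow may lift into the central Selgrade bundle.

## 1 Introduction

An affine control system

$$\dot x(t)=A_0x(t)+a_0+\sum_{i=1}^m u_i(t)\,[A_ix(t)+a_i],\qquad u(t)\in\Omega, \tag{1}$$

on $\mathbb R^d$ generates an affine flow over a chain transitive base. Here and throughout, $d,m\ge1$ and $\Omega$ is a compact convex neighborhood of $0\in\mathbb R^m$. The chain recurrent components of this flow correspond to the chain control sets of (1). Colonius and Santana [2] show that all of them lift into a single Selgrade bundle of an associated linear flow, the central one. The purpose of this paper is to determine how many different components can be merged in this way.

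Most known results assert uniqueness. On the projective Poincaré space there is exactly one chain control set not contained in the equator [2, Theorem 35(i)]. In $\mathbb R^d$ the chain control set is unique for split systems and for uniformly hyperbolic systems [2, Theorems 29 and 35(iii)]. For linear control systems it is computed by Colonius, Santana, and Viscovini [5]. On the other hand, Colonius, Santana, and Setti [4] point out that nonhyperbolic systems may have several control sets with nonvoid interior. The sequel [3] stresses how little [2] says about the chain control sets of nonhyperbolic systems, and proves that the central chain control set gives rise to at most two chain control sets on the Poincaré sphere. We are not aware of an earlier determination of the maximal number in $\mathbb R^d$ for a given number of inputs.

Our main result is the following formula. For a polynomial $f(z)$ let $\langle f\rangle_m$ be the sum of the coefficients of $z^0,\dots,z^m$. Then, for every $\Omega$, the maximal number of chain control sets of (1) is

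$$N(d,m)=\max\left\{\big\langle(1+z)^a(2+z)^b(3+z)^c\big\rangle_m \;\middle|\; a,b,c\in\mathbb N_0,\ a+2b+3c=d\right\}. \tag{2}$$

For one input the values are $2,3,5,8,12,20,28,48,68,112,\dots$. For every fixed $m$ the exponential growth rate is $3^{1/3}$, while $N(d,m)=2^d$ holds precisely for $m\ge d$. The maximum is attained by systems which differ from a split system only by an arbitrarily small constant term. Thus (2) measures exactly how far uniqueness can fail outside the classes treated in [2].

The extremal systems consist of tridiagonal blocks of sizes one, two, and three. Their chain control sets are separated by counting sign changes. This tool goes back to Gantmacher and Krein, Schwarz [14], and Smillie [15]; cf. also [7, 8]. The main task is to prescribe the unstable dimensions of all blocks with as little as one input, which is done by giving each block its own time scale. For the upper bound we assign to chain control sets certain sets of weights of a reductive group, and count these sets. The use of Weyl chambers to enumerate control sets is familiar from the work of San Martin and Tonelli [13] on flag manifolds.

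Section 2 fixes notation and recalls facts on total positivity. Section 3 shows that sign changes separate the chain control sets of tridiagonal affine systems. Section 4 constructs the extremal systems (Theorem 6). Section 5 contains the estimate for weight sets, and Section 6 derives the matching upper bound (Theorem 13). Section 7 presents consequences and examples.

## 2 Preliminaries

This section introduces the required notions from control theory, matrix theory, and combinatorics.

### 2.1 Chain control sets

Write $A(v)=A_0+\sum_iv_iA_i$. The set $\mathcal U$ of measurable controls $u:\mathbb R\to\Omega$ is compact in the weak$^*$ topology. We denote the solutions of (1) by $\psi(t,x,u)$, and the fundamental matrix of $\dot x=A(u(t))x$ by $X(t,u)$, where $X(0,u)=I$. Both are continuous in all arguments; cf. [1, Chapter 4].

A controlled $(\varepsilon,T)$-chain from $x$ to $y$ consists of points $x_0=x,\dots,x_n=y$ with $n\geq 1$, controls $u_j\in\mathcal U$, and times $T_j\ge T$ such that $\|\psi(T_j,x_j,u_j)-x_{j+1}\|<\varepsilon$ for all $j<n$. A *chain control set* is a maximal nonvoid set in which such chains lead from any point to any point, for all $\varepsilon,T>0$. This agrees with the definition in [2], and the chain control sets correspond bijectively to the chain recurrent components of the control flow on $\mathcal U\times\mathbb R^d$ [5, Theorems 2.14 and 2.15]. Every point with $\psi(\tau,x,u)=x$ for some $\tau>0$ and $u\in\mathcal U$ lies in a chain control set.

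For an invertible matrix $g$, let $L^+(g)$ and $L^{-,0}(g)$ be the sums of the generalized eigenspaces for the eigenvalues of modulus $>1$ and $\le1$, respectively. We call $g$ *hyperbolic of index $k$* if it has no eigenvalue of modulus $1$ and $\dim L^+(g)=k$.

### 2.2 Totally positive matrices

A matrix is *totally positive* (*totally nonnegative*) if all its minors are positive (nonnegative). Let $g^{(l)}$ be the matrix of the $l\times l$ minors of $g$. Then $(gh)^{(l)}=g^{(l)}h^{(l)}$. If $g$ is invertible and its eigenvalues $\lambda_j(g)$ are ordered by decreasing modulus, the spectral radius and the Euclidean operator norm satisfy

$$\rho(g^{(l)})=|\lambda_1(g)\cdots\lambda_l(g)|,\qquad \|g^{-1}\|^{-l}\le\|g^{(l)}\|\le\|g\|^l. \tag{3}$$

Sign changes of a vector are counted after deleting its zero entries. Assertion (i) below is the Gantmacher–Krein theorem [11, Chapter 5], and (ii) is due to Schwarz [14]; cf. also [8].

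**Theorem 1.** *(i) A totally positive square matrix has simple positive eigenvalues, and the eigenvector for the $j$-th largest one has exactly $j-1$ sign changes.*

*(ii) Let $\dot X=C(t)X$, $X(0)=I$, where $C(t)=(c_{ij}(t))$ is bounded, measurable, and tridiagonal with nonnegative off-diagonal entries. Then $X^{(l)}$ solves a linear differential equation. The off-diagonal entry $(J',J)$ of its coefficient matrix is $c_{ij}(t)$ if the index set $J'$ arises from $J$ by replacing $j$ by $i=j\pm1$, and it is zero otherwise.*

In the situation of (ii), $X(t)$ is therefore totally nonnegative for $t\ge0$. Moreover, its minor with rows $J'$ and columns $J$ is positive for $t>0$ whenever $J$ can be transformed into $J'$ by a sequence of such replacements whose coefficients $c_{ij}$ have positive lower bounds.

### 2.3 Two counting functions

The complement of $j$ affine hyperplanes in $\mathbb R^m$ has at most

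$$r_m(j):=\sum_{k\le m}\binom jk=\langle(1+z)^j\rangle_m$$

cells, with equality in general position. Consequently, for arbitrary affine functions $h_1,\dots,h_j$ there are at most $r_m(j)$ sets of the form $\{i\mid h_i(v)>0\}$, $v\in\mathbb R^m$. To see this, choose one $v$ for each set and subtract a small positive constant from all $h_i$. Expanding the product yields the identity

$$\sum_{J\subset\{1,\dots,s\}}r_m(|J|)\prod_{i\in J}b_i\prod_{i\notin J}f_i=\Big\langle\prod_{i=1}^s(f_i+b_i+b_iz)\Big\rangle_m. \tag{4}$$

Let $M(n)$ be the largest product of positive integers with sum $n$, a function known from Moon and Moser [9]. The maximum is attained with factors in $\{1,2,3\}$. One has $M(1)=1$, and for $n\ge2$

$$M(n)=3^j,\quad 4\cdot3^{j-1},\quad 2\cdot3^j\qquad\text{for } n=3j,\quad 3j+1,\quad 3j+2,$$

respectively. Note that $M(n)M(n')\le M(n+n')$ and $M(n+1)\ge\frac43M(n)$, and that $M(n)\ge n+1$ for $n\ge5$.

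## 3 Tridiagonal affine systems and sign changes

In this section we show that, for a special class of systems, the index of a periodic solution is determined by its chain control set.

A *tridiagonal block* of size $n$ is a system

$$\dot x=C(u(t))x+e_1,\qquad x\in\mathbb R^n, \tag{5}$$

where $C(v)$ is tridiagonal, depends affinely on $v$, and has positive sub- and superdiagonal entries for all $v\in\Omega$. We lift (5) as in [2], but place the additional coordinate first and give it the index $0$. Then the lifted matrix

$$C^1(v)=\begin{pmatrix}0&0\\ e_1&C(v)\end{pmatrix}$$

is again tridiagonal. Let $Y(t,u)\in\mathbb R^{n\times(n+1)}$ consist of the rows $1,\dots,n$ of its fundamental matrix, so that $\psi(t,x,u)=Y(t,u)(1,x)$.

The matrix $Y(t,u)$ is totally positive for $t>0$. Indeed, all replacements in Theorem 1(ii) are available except that of $1$ by $0$. Hence for $l\le n$ any $l$-element subset of $\{0,\dots,n\}$ can be moved up to $\{n-l+1,\dots,n\}$, and then down to any $l$-element subset of $\{1,\dots,n\}$.

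Let $\nu(x)$ be the number of sign changes of $(1,x_1,\dots,x_n)$, and define the closed cones $Z_k=\{x\in\mathbb R^n\mid\nu(x)\le k\}$. The next lemma adapts the classical variation diminishing property. It includes the points at infinity, which will make the estimate for chains uniform.

**Lemma 2.** *Let $0\le k\le n$, $t>0$, and $u\in\mathcal U$. Then $Y(t,u)\xi\in\operatorname{int}Z_k$ for every $\xi\in[0,\infty)\times Z_k$ with $\xi\ne0$.*

**Proof.** We may assume $k<n$. Write $Y=Y(t,u)$ and suppose that $y=Y\xi$ is not an interior point of $Z_k$. Then there are indices $i_1<\dots<i_{k+1}$ with $(-1)^jy_{i_j}\ge0$ for all $j$.

Decompose $\xi=\sum_{l=1}^pc_l\xi^l$, where the signs $c_l=\pm1$ alternate, the vectors $\xi^l$ are nonnegative and nonzero, and the support of $\xi^l$ precedes that of $\xi^{l+1}$. If $c_1=1$, then $p\le k+1$, and we select the rows $i_1,\dots,i_p$. If $c_1=-1$, then $\xi_0=0$ and $p\le k$, and we select the rows $i_2,\dots,i_{p+1}$.

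Let $D$ be the $p\times p$ matrix formed by the selected rows of $(Y\xi^1,\dots,Y\xi^p)$. In both cases $c_j(Dc)_j\le0$ for all $j$. By multilinearity $D$ is totally positive, so Cramer's rule gives $c_1(D^{-1})_{1j}c_j>0$. This yields the contradiction

$$1=c_1^2=\sum_j\big[c_1(D^{-1})_{1j}c_j\big]\big[c_j(Dc)_j\big]\le0.\qquad\blacksquare$$

**Proposition 3.** *Consider a tridiagonal block.*

*(i) There is $\varepsilon_0>0$ such that $\nu$ does not increase along controlled $(\varepsilon_0,1)$-chains.*

*(ii) Let $u$ be $\tau$-periodic, and let $X(\tau,u)$ be hyperbolic of index $k$. Then the initial value $x$ of the unique $\tau$-periodic solution satisfies $\nu(x)=k$.*

**Proof.** (i) Let $k<n$. The distance from $Y(1,u)\xi$ to $\mathbb R^n\setminus Z_k$ is continuous in $(u,\xi)$ and positively homogeneous in $\xi$. By Lemma 2 and compactness it is at least $\varepsilon_0\|\xi\|$ for all $u\in\mathcal U$ and $\xi\in[0,\infty)\times Z_k$, where $\varepsilon_0>0$ may be taken independent of $k$.

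Lemma 2 also shows that $Z_k$ is forward invariant. For $x\in Z_k$ and $t\ge1$ apply the estimate to $\xi=(1,\psi(t-1,x,u))$ and the shifted control. Since $\|\xi\|\ge1$, the open $\varepsilon_0$-ball around $\psi(t,x,u)$ lies in $Z_k$.

(ii) By Lemma 2 the point $x=\psi(\tau,x,u)$ is interior to $Z_{\nu(x)}$. As the smaller cones are closed, $\nu$ is constant near $x$. The lifted fundamental matrix at time $\tau$ has the simple eigenvalue $1$ with eigenvector $(1,x)$. Of its other eigenvalues, $k$ have larger and $n-k$ have smaller modulus.

Replace the entry $(0,1)$ of $C^1(v)$ by $\eta>0$. The fundamental matrix at time $\tau$ then becomes totally positive. For small $\eta$ its $(k+1)$-st eigenvector has the form $(1,x_\eta)$, and $x_\eta\to x$ as $\eta\to0$. Theorem 1(i) gives $\nu(x_\eta)=k$, and hence $\nu(x)=k$. $\blacksquare$

Now consider a product of $s$ tridiagonal blocks driven by the same control. We say that $(k_1,\dots,k_s)$ is *realized* if there is a periodic control for which the monodromy matrix of the $i$-th block is hyperbolic of index $k_i$, for every $i$. Chains of the product project to chains of the blocks. By Proposition 3, the periodic solutions belonging to different realized vectors therefore lie in different chain control sets.

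## 4 Systems with many chain control sets

In this section we construct products of tridiagonal blocks which realize $N(d,m)$ vectors.

Choose an affine function $\beta:\mathbb R^m\to\mathbb R$ with $\beta(\Omega)=[0,1]$, and points $v^\pm\in\Omega$ with $\beta(v^+)=1$ and $\beta(v^-)=0$. Define nilpotent matrices by $K_1^\pm=0$ and

$$K_2^+=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad K_2^-=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad K_3^+=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\quad K_3^-=\begin{pmatrix}0&0&0\\1&0&0\\0&2&0\end{pmatrix}.$$

Put $B_n(v)=\beta(v)K_n^++(1-\beta(v))K_n^-$. Then

$$\|B_n(v)\|\le2\quad\text{for }v\in\Omega,\qquad \|e^{tK_n^\pm}\|\le(1+|t|)^2\quad\text{for }t\in\mathbb R. \tag{6}$$

**Lemma 4.** *Let $n\in\{2,3\}$ and $0<k<n$. There is a control $u_{n,k}$ on an interval of length at most $9$, made of at most four constant pieces with values $v^\pm$, whose transition matrix $\Gamma_{n,k}$ for $\dot x=B_n(u)x$ is totally positive and hyperbolic of index $k$.*

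**Proof.** For $n=2$ take $\Gamma_{2,1}=e^{K_2^+}e^{K_2^-}=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. For $n=3$ let $P=e^{2K_3^+}$ and $Q=e^{K_3^-}$. One computes

$$PQ=\begin{pmatrix}5&6&2\\3&5&2\\1&2&1\end{pmatrix},\qquad \Gamma_{3,2}:=PQP^2Q^2=\begin{pmatrix}321&290&66\\221&201&46\\81&74&17\end{pmatrix}.$$

The matrix $PQ$ is totally positive, and $P^2Q^2$ is invertible and totally nonnegative. Hence $\Gamma_{3,2}$ is totally positive. Its characteristic polynomial $\lambda^3-539\lambda^2+555\lambda-1$ is negative at $0$, positive at $1$, and negative at $2$. Thus $\Gamma_{3,2}$ is hyperbolic of index $2$.

With $S=\operatorname{diag}(1,-1,1)$, the matrix $\Gamma_{3,1}:=Q^2P^2QP=S\Gamma_{3,2}^{-1}S$ is hyperbolic of index $1$. It is totally positive by Jacobi's formula for the minors of an inverse. $\blacksquare$

The next proposition is the central step. A control which excites one block is too short to affect the slower blocks. In a faster block it produces only a fixed number of unipotent factors, whose norms are polynomial in the speed of that block.

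**Proposition 5.** *Let $n_1,\dots,n_s\in\{1,2,3\}$, let $F\subset\Omega$ be finite, and let $h_1,\dots,h_s$ be affine functions on $\mathbb R^m$ with $|h_i|\ge1$ on $F$. Then there are tridiagonal blocks of sizes $n_i$ whose product realizes every vector $(k_i)$, $0\le k_i\le n_i$, for which some $w\in F$ satisfies*

$$k_i=0\ \Rightarrow\ h_i(w)<0,\qquad k_i=n_i\ \Rightarrow\ h_i(w)>0\qquad\text{for all }i. \tag{7}$$

**Proof.** **Step 1: The system.** Choose integers $p_1,\dots,p_s$ successively such that $p_1\ge18$, $p_{i+1}\ge18p_i^2$, and

$$\Big(2+4\sum_{j<i}p_j\Big)\log(4p_i^4)+4\le\tfrac12\sqrt{p_i}. \tag{8}$$

Step 4 will impose a further lower bound on $p_1$, which depends only on $\max_i\max_F|h_i|$. Put $\sigma=p_s^{-2}$ and define affine functions

$$\gamma_i(v)=\frac{\sqrt{p_i}}{2+\sigma}\;h_i\!\left(\frac{(2+\sigma)v-v^+-v^-}{\sigma}\right).$$

The $i$-th block is given by

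$$C_i(v)=p_i^2B_{n_i}(v)+\gamma_i(v)I+\delta\,(K_{n_i}^++K_{n_i}^-). \tag{9}$$

For $\delta>0$ this is a tridiagonal block. Only finitely many periodic controls will be used, and hyperbolicity and index persist under small perturbations. It therefore suffices to obtain the required indices for $\delta=0$, which we assume from now on.

**Step 2: The control.** Fix $(k_i)$ and $w$ with (7). One period of the control $u$ consists of the following parts, in this order.

(a) There is one slot for each $j=1,\dots,s$. If $0<k_j<n_j$, it consists of $p_j$ repetitions of $t\mapsto u_{n_j,k_j}(p_j^2t)$. Otherwise it is empty. Slot $j$ has at most $4p_j$ constant pieces and length at most $9/p_j$. Hence all slots together have length at most $1$, and the slots $j>i$ together have length at most $p_i^{-2}$.

(b) Two constant pieces with values $v^+$ and $v^-$ follow. Their lengths are chosen such that, in (a) and (b) together, each of these values is used for total time $1$.

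(c) The last piece has the value $w$ and length $\sigma$.

The period is $2+\sigma$, and the integral of $u$ over one period is $v^++v^-+\sigma w$. Since $\gamma_i$ is affine,

$$\int_0^{2+\sigma}\gamma_i(u(t))\,dt=\sqrt{p_i}\,h_i(w).$$

**Step 3: The monodromy matrices.** Fix $i$ and write $p=p_i$. Let $\Gamma=\Gamma_{n_i,k_i}$ if $0<k_i<n_i$, and $\Gamma=I$ otherwise. For the equation $\dot x=p^2B_{n_i}(u)x$ the transition matrix over slot $i$ is $\Gamma^p$. Let $R'$ and $R''$ be its transition matrices over the parts of the period before and after this slot. The monodromy matrix of the $i$-th block is then similar to

$$g=e^{\sqrt p\,h_i(w)}\,\Gamma^pR,\qquad R:=R'R''.$$

The matrix $R$ is totally nonnegative. By (6), each constant piece in a slot $j<i$ or in (b) contributes a factor which, like its inverse, has norm at most $4p^4$. The slots $j>i$ and the piece (c) have total length at most $2p^{-2}$, so together they contribute at most $e^4$. Hence (8) implies

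$$\log\|R^{\pm1}\|\le\tfrac12\sqrt p. \tag{10}$$

**Step 4: The indices.** Let $k_i\in\{0,n_i\}$. By (10), every $\log|\lambda_l(g)|$ differs from $\sqrt p\,h_i(w)$ by at most $\frac12\sqrt p$. By (7), $g$ is hyperbolic of index $k_i$.

Now let $0<k_i<n_i$. For $1\le l\le n_i$ the matrix $\Gamma^{(l)}$ has positive entries and size at most $3$. Let $\rho_l$ be its spectral radius. By Perron's theorem there is an absolute constant $\kappa$ such that all entries of $(\Gamma^{(l)})^p$ lie between $\kappa^{-1}\rho_l^p$ and $\kappa\rho_l^p$. Since $R^{(l)}$ has nonnegative entries,

$$\frac{\rho_l^p}{3\kappa}\|R^{(l)}\|\le\tfrac13\operatorname{tr}\big((\Gamma^pR)^{(l)}\big)\le\rho\big((\Gamma^pR)^{(l)}\big)\le3\kappa\rho_l^p\|R^{(l)}\|.$$

Together with (3) and (10) this gives

$$\log|\lambda_l(g)|=p\log\lambda_l(\Gamma)+O(\sqrt p),\qquad l=1,\dots,n_i,$$

where the implied constant depends only on $\max_F|h_i|$. No $\lambda_l(\Gamma)$ equals $1$. Thus, if $p_1$ is large enough, $g$ is hyperbolic with the same index $k_i$ as $\Gamma$. $\blacksquare$

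**Theorem 6.** *For all $d,m\ge1$ and every compact convex neighborhood $\Omega$ of $0\in\mathbb R^m$ there is a system (1) with $a_1=\dots=a_m=0$ which has at least $N(d,m)$ chain control sets containing a periodic solution with hyperbolic monodromy matrix.*

**Proof.** Choose $n_1,\dots,n_s\in\{1,2,3\}$ with sum $d$ and $\langle\prod_i(n_i+z)\rangle_m=N(d,m)$. Take affine functions $h_1,\dots,h_s$ whose zero sets are hyperplanes in general position, and let $F$ contain one point from each cell. After rescaling the variable and the functions, we have $F\subset\Omega$ and $|h_i|\ge1$ on $F$. Apply Proposition 5.

We count the vectors satisfying (7) according to the set $J=\{i\mid k_i\in\{0,n_i\}\}$. The functions $h_i$, $i\in J$, take $r_m(|J|)$ sign vectors on $F$. For each $i\notin J$ there are $n_i-1$ unrestricted choices of $k_i$. By (4) the total is

$$\sum_Jr_m(|J|)\prod_{i\notin J}(n_i-1)=\Big\langle\prod_i(n_i+z)\Big\rangle_m=N(d,m).$$

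As shown at the end of Section 3, the corresponding periodic solutions lie in different chain control sets. $\blacksquare$

## 5 Cuts of weight sets

This section proves the estimate which will show that no other choice of blocks does better. It does not involve control systems. For the standard facts on Lie algebras and algebraic groups used from now on we refer to [10].

Let $\mathfrak s$ be a complex semisimple Lie algebra, possibly zero, with fixed simple roots and Weyl group $W$. Let $\mathfrak a$ be the real span of the roots, with a $W$-invariant inner product. We write $\mu\ge\mu'$ if $\mu-\mu'$ is a nonnegative real combination of simple roots. A *cut* of a finite set $\Pi\subset\mathfrak a$ is a subset of the form

$$\{\mu\in\Pi\mid(\mu,H)+c>0\},\qquad H\in\mathfrak a\text{ dominant},\ c\in\mathbb R. \tag{11}$$

Every cut is an upper set for the order $\geq$. Let $q(\Pi)$ denote the number of cuts.

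**Lemma 7.** *(i) $q(\Pi\cup\Pi')\le q(\Pi)q(\Pi')$.*

*(ii) If $\mu$ is comparable with all elements of $\Pi$, then $q(\Pi\cup\{\mu\})\le q(\Pi)+1$.*

*(iii) If $\Pi$ is the union of linearly ordered sets of sizes $\ell_1,\dots,\ell_k$, then $q(\Pi)\le\prod_j(1+\ell_j)$. If moreover $n\ge\sum_j\ell_j$ and $n\ge5k$, then $q(\Pi)\le M(n)$.*

*(iv) Let $|\Pi|\le n$. If $\dim\mathfrak a=2$ and $n\ge15$, or if $\dim\mathfrak a=3$ and $n\ge23$, then $q(\Pi)\le M(n)$.*

**Proof.** (i) A cut is determined by its intersections with $\Pi$ and $\Pi'$, which are cuts.

(ii) If two different cuts have the same intersection with $\Pi$, this intersection must be $\{\mu'\in\Pi\mid\mu'>\mu\}$.

(iii) The first bound follows from (i). The product is largest when the $\ell_j$ have sum $n$ and differ by at most one. Then $\ell_j\ge5$, so that $\prod(1+\ell_j)\le\prod M(\ell_j)\le M(n)$.

(iv) By Schläfli's bound, open half spaces cut at most $2\sum_{k\le r}\binom{n-1}k$ subsets out of $n$ points in $\mathbb R^r$; cf. Cover [6]. In the two initial cases this is $212\le243=M(15)$ and $3588\le4374=M(23)$. Passing from $n$ to $n+1$ multiplies the bound by at most $n/(n-r)\le4/3$. $\blacksquare$

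**Lemma 8.** *Let $\mathfrak s$ be simple and not of type $A_1,A_2,B_2,A_3$. Then every $W$-orbit $O\ne\{0\}$ in $\mathfrak a$ satisfies $q(O)\le M(|O|)$.*

**Proof.** The assertion depends only on $W$ and the dominant chamber, so $B_r$ and $C_r$ need not be distinguished.

**Case 1: Types $G_2,B_3,A_4,D_4$.** By a *path* we mean a sequence in which every step has the form $\mu\mapsto s_\alpha\mu$, where $\alpha$ is a simple root with $(\mu,\alpha)>0$. Paths are linearly ordered. Up to scaling and diagram symmetries, the orbits of the fundamental weights are the following. They are partitioned into paths of the indicated sizes $\ell_j$.

| Type | Orbit | Sizes | $\prod(1+\ell_j)$ | $M(\sum\ell_j)$ |
|---|---|---|---|---|
| $G_2$ | both orbits | $6$ | $7$ | $9$ |
| $B_3$ | $\pm e_i$ | $6$ | $7$ | $9$ |
| $B_3$ | $\pm e_i\pm e_j$ | $8,4$ | $45$ | $81$ |
| $B_3$ | $\pm e_1\pm e_2\pm e_3$ | $7,1$ | $16$ | $18$ |
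| $A_4$ | $e_i$ | $5$ | $6$ | $6$ |
| $A_4$ | $e_i+e_j$ | $7,3$ | $32$ | $36$ |
| $D_4$ | $\pm e_i$ | $7,1$ | $16$ | $18$ |
| $D_4$ | $\pm e_i\pm e_j$ | $10,6,6,2$ | $1617$ | $6561$ |

In the four rows with two paths, the shorter paths are $\{\pm e_2\pm e_3\}$, $\{-e_1+e_2+e_3\}$, $\{e_2+e_3,\,e_2+e_4,\,e_3+e_4\}$, and $\{-e_4\}$, respectively. In the last row take

$$(e_1+e_2,\ e_1+e_3,\ e_1+e_4,\ e_1-e_3,\ e_1-e_2),\qquad(e_1-e_4,\ e_2-e_4,\ e_3-e_4),$$
$$(e_2+e_3,\ e_2+e_4,\ e_3+e_4),\qquad(e_2-e_3),$$

each continued by its negatives in reverse order.

Now let $O=W\mu$ with $\mu\ne0$ dominant. Choose a simple root $\alpha_0$ with $(\mu,\alpha_0)>0$, and let $\omega$ be the corresponding fundamental weight. The map $\pi:O\to W\omega$, $w\mu\mapsto w\omega$, is well defined and equivariant, and its fibers have a common size $f$.

If $(w\omega,\alpha)>0$ for a simple root $\alpha$, then $w^{-1}\alpha$ is a positive root involving $\alpha_0$, and hence $(w\mu,\alpha)>0$. So the preimage of a path under $\pi$ consists of $f$ paths of the same size. Lemma 7(iii) and the table give $q(O)\le M(|W\omega|)^f\le M(|O|)$.

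**Case 2: All other types.** We use induction on the rank. One can delete a vertex of the Dynkin diagram such that the rest is connected and not of an excluded type. Let $W'$ be its Weyl group, and decompose $O$ into $W'$-orbits $O'$.

If $|O'|>1$, then $O'$ is a translate of a nonzero orbit for the smaller root system. Dominant vectors project to dominant vectors, so $q(O')\le M(|O'|)$ by induction. There is at least one such orbit, because $O$ spans $\mathfrak a$.

A point of $O$ fixed by $W'$ is a multiple of a fundamental weight. It is therefore the greatest or the least element of $O$. Since $M$ is supermultiplicative and strictly increasing, Lemma 7(i) and (ii) complete the proof. $\blacksquare$

**Lemma 9.** *Let $\mathfrak s$ be simple, and let $\Pi$ be the set of weights of an irreducible module of dimension $n$. If $n\le4$, then $\Pi$ is linearly ordered and has $n$ elements. If $n\ge5$, then $q(\Pi)\le M(n)$.*

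**Proof.** The nontrivial modules with $n\le4$ are modules for $A_1$, or the natural modules of $\mathfrak{sl}_3,\mathfrak{sl}_4,\mathfrak{sp}_4$ and their duals. This gives the first assertion. Let $n\ge5$.

Suppose that Lemma 8 applies. The set $\Pi$ is a union of $W$-orbits. If $0\in\Pi$, then $\Pi$ contains a simple root $\alpha$, since $0$ is not the highest weight. Lemma 7(ii) then gives $q(W\alpha\cup\{0\})\le M(|W\alpha|+1)$. In any case Lemma 7(i) yields $q(\Pi)\le M(|\Pi|)\le M(n)$.

For $A_1$ one has $q(\Pi)\le n+1\le M(n)$. For the three remaining types, Lemma 7(iv) and Weyl's dimension formula leave only the following dimensions, with one entry for each module up to duality:

$$A_2:\ 6,8,10;\qquad B_2:\ 5,10,14;\qquad A_3:\ 6,10,15,20,20,20.$$

The weight sets for $n=5,6,8$ have at most $6,8,10$ upper sets, respectively, and these numbers do not exceed $M(n)$.

For the others we use the $\mathfrak{sl}_2$ matching argument of Stanley [17] and Proctor [12]. Under a principal $\mathfrak{sl}_2$ these modules split into irreducible summands of dimensions

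$$7+3,\quad 9+5,\quad 7+5+3,\quad 10+6+4,\quad 8+6+4+2,\quad 9+5+5+1.$$

In each case the number $k$ of summands satisfies $n\ge5k$. Fix a basis of weight vectors and grade it by the $\mathfrak{sl}_2$-weight. The raising operator, a sum of simple root vectors, maps each level into the next one. It is injective below the middle and surjective above it. Nonvanishing maximal minors provide matchings between consecutive levels, which partition the basis into $k$ sequences with increasing weights. Now Lemma 7(iii) applies. $\blacksquare$

**Proposition 10.** *Let $\Pi$ be the set of weights of an irreducible $n$-dimensional module $V$ of a semisimple Lie algebra. One can write $q(\Pi)=2b+f$ with integers $b\ge1$, $f\ge0$ such that the following holds.*

*(i) There are $b$ cuts which occur in (11) only with $c>0$, and $b$ further cuts which occur only with $c\le0$.*

*(ii) There are $n_j\in\{1,2,3\}$ with sum $n$ such that $f+b+bz\le\prod_j(n_j+z)$ coefficientwise.*

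**Proof.** The module $V$ is a tensor product of nontrivial irreducible modules of simple ideals, and $\Pi$ is the product of their weight sets. Suppose that some subproduct, of dimension $n'$ and with weight set $\Pi'$, satisfies $q(\Pi')\le M(n')$. Then Lemma 7(i) gives $q(\Pi)\le M(n')^{n/n'}\le M(n)$.

By Lemma 9 this happens if some factor has dimension at least $5$. It also happens for the following subproducts, whose weight sets are products of linearly ordered sets.

| Dimensions of the factors | $2,4$ | $3,3$ | $3,4$ | $4,4$ | $2,2,3$ | $2,2,2,2$ |
|---|---|---|---|---|---|---|
| Number of upper sets | $15$ | $20$ | $35$ | $70$ | $50$ | $168$ |
| $M(n')$ | $18$ | $27$ | $81$ | $324$ | $81$ | $324$ |

If there is at most one factor and $n\le4$, then $q(\Pi)\le n+1$. For factors of dimensions $2,3$ one has $q(\Pi)\le10$. Consequently $q(\Pi)\le M(n)+1$, unless the dimensions of the factors are $2,2$ or $2,2,2$.

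**Case 1: $V$ is not one of these two exceptions.** The weights, counted with multiplicity, have sum zero. Hence the cut $\Pi$ requires $c>0$, and the empty cut requires $c\le0$. Take $b=1$. Then $f+b\le M(n)$, and (ii) holds for any $n_j\in\{1,2,3\}$ with sum $n$ and product $M(n)$.

**Case 2: The dimensions are $2,2$ or $2,2,2$.** Here there are $6$ or $20$ upper sets, respectively, and $\Pi$ consists of $n/2$ pairs $\pm\mu$. A cut contains at least one member of each pair if $c>0$, and at most one if $c\le0$. Thus the cut consisting of the highest weight also requires $c\le0$, and the complement of the lowest weight also requires $c>0$. Take $b=2$. Then (ii) follows from

$$4+2z\le(2+z)^2,\qquad 18+2z\le(2+z)(3+z)^2.\qquad\blacksquare$$

## 6 The upper bound

In this section we consider an arbitrary system (1). No accessibility or hyperbolicity assumption is made.

Let $\mathcal S=\{X(t,u)\mid t\ge0,\ u\in\mathcal U\}$, and let $G$ be its Zariski closure in $GL(d,\mathbb C)$. Since $\mathcal S$ is a path connected monoid, $G$ is a connected algebraic group. For each $T>0$ the matrices $X(t,u)$ with $t\ge T$ are still Zariski dense in $G$, because they include $X(T,0)\mathcal S$.

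The first lemma treats the jumps of a closed chain as bounded inputs of a linear system; cf. Sontag [16, Corollary 3.6.7] for the corresponding controllability result in continuous time.

**Lemma 11.** *Let $x$ lie in a chain control set, and let $\varepsilon,T>0$. There is $g=X(\tau,u)$ with $\tau>0$ such that controlled $(\varepsilon,T)$-chains lead from $x$ to every point of $x+L^+(g)$, and from every point of $x+L^{-,0}(g)$ to $x$.*

**Proof.** Take an $(\varepsilon/2,T)$-chain from $x$ to $x$ with data $x_j,u_j,T_j$ and $n$ steps. Put $g_0=I$, $g_{j+1}=X(T_j,u_j)g_j$, and $g=g_n$. For $y\in\mathbb R^d$ and $\|e\|\le\varepsilon/2$, the points $x_j+g_jy$, $j<n$, followed by $x+gy+e$, form an $(\varepsilon,T)$-chain. Thus chains can follow every trajectory of

$$y_{j+1}=gy_j+e_{j+1},\qquad\|e_{j+1}\|\le\varepsilon/2,$$

translated by $x$. A vector $y\in L^+(g)$ is reached from $0$ by a first step to $g^{-p}y$, with $p$ large.

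Let $D$ be the set of all finite sums $\sum_{j\ge1}g^{-j}e_j$ with $e_j\in L^{-,0}(g)$ and $\|e_j\|\le\varepsilon/2$. It is convex, and each of its points can be steered to $0$. If $D\ne L^{-,0}(g)$, some nonzero linear functional $\xi$ on $L^{-,0}(g)$ is bounded above on $D$. Then $\sum_j\|\xi\circ g^{-j}\|<\infty$. This is impossible, since all eigenvalues of $g^{-1}$ on $L^{-,0}(g)$ have modulus at least $1$. $\blacksquare$

**Lemma 12.** *Let $E_1,\dots,E_k$ be different chain control sets. Then there are matrices $g_i=X(\tau_i,u_i)$, $\tau_i>0$, such that the complexifications of $L^+(g_1),\dots,L^+(g_k)$ lie in pairwise different $G$-orbits.*

**Proof.** Pick $x_i\in E_i$. Choose $\varepsilon,T>0$ such that no two of these points are joined by $(\varepsilon,T)$-chains in both directions, and take $g_i$ from Lemma 11.

Suppose that $L^+(g_i)$ and $L^+(g_j)$, $i\ne j$, lie in the same orbit. Then the set of $g\in G$ for which $gL^+(g_i)$ is complementary to $L^{-,0}(g_j)$ is nonvoid and Zariski open. It contains a matrix $X(t,u)$ with $t\ge T$. As this matrix is real, there is a real vector $y\in L^+(g_i)$ with

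$$\psi(t,x_i+y,u)=\psi(t,x_i,u)+X(t,u)y\in x_j+L^{-,0}(g_j).$$

By Lemma 11 there is an $(\varepsilon,T)$-chain from $x_i$ to $x_j$. By symmetry there is also one from $x_j$ to $x_i$, a contradiction. $\blacksquare$

We can now prove the main result.

**Theorem 13.** *Let $d,m\ge1$, and let $\Omega$ be a compact convex neighborhood of $0\in\mathbb R^m$. Every system (1) has at most $N(d,m)$ chain control sets, and some system (1) with $a_1=\dots=a_m=0$ has exactly $N(d,m)$.*

**Proof.** By Theorem 6 and Lemma 12 it suffices to show that the complexified subspaces $L^+(X(\tau,u))$, $\tau>0$, $u\in\mathcal U$, belong to at most $N(d,m)$ orbits of $G$.

**Step 1: Orbits are determined by cuts.** Choose a reductive Levi subgroup $G_0$ of $G$, a maximal torus $\mathbb T\subset G_0$, and simple roots for the semisimple part $\mathfrak s$ of the Lie algebra of $G_0$. Let $V_1,\dots,V_s$ be the factors of a composition series of the $G$-module $\mathbb C^d$. The unipotent radical acts trivially on each $V_i$, and the center of $G_0$ acts by scalars. Hence $V_i$ is an irreducible $\mathfrak s$-module. Denote its set of weights by $\Pi_i$. We fix an identification of $G_0$-modules $\mathbb C^d=\bigoplus_iV_i$.

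Let $g=X(\tau,u)$. Its semisimple part is conjugate in $G$ to some $g'\in\mathbb T$, and $L^+(g)$ lies in the orbit of $L^+(g')$. There are $H\in\mathfrak a$ and $c_1,\dots,c_s\in\mathbb R$ such that $g'$ acts on the $\mu$-weight space of $V_i$ by a scalar of modulus $e^{(\mu,H)+c_i}$. After a further conjugation by the Weyl group, $H$ is dominant. Thus $L^+(g')$ is determined by the tuple of cuts

$$\{\mu\in\Pi_i\mid(\mu,H)+c_i>0\},\qquad i=1,\dots,s. \tag{12}$$

**Step 2: The signs of the $c_i$.** The matrices $A(v)$ leave the composition series invariant, since $e^{tA(v)}\in G$ for $v\in\Omega$. So $h_i(v):=\operatorname{Re}\operatorname{tr}(A(v)|_{V_i})$ defines an affine function on $\mathbb R^m$. Let $\bar u$ be the mean of $u$ over $[0,\tau]$. The weights of $V_i$, counted with multiplicity, have sum zero. Hence Liouville's formula gives

$$c_i\dim V_i=\log\big|\det(g'|_{V_i})\big|=\log\big|\det(g|_{V_i})\big|=\tau h_i(\bar u).$$

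**Step 3: Counting.** Write $q(\Pi_i)=2b_i+f_i$ as in Proposition 10. For a tuple (12), let $J$ be the set of those $i$ for which the $i$-th cut is one of the $2b_i$ cuts in Proposition 10(i).

Fix $J$. By Step 2 there are at most $r_m(|J|)$ possibilities for the set $\{i\in J\mid c_i>0\}$. Each of them leaves at most $b_i$ choices for the $i$-th cut if $i\in J$, and at most $f_i$ choices otherwise. By (4) the number of tuples is at most

$$\Big\langle\prod_{i=1}^s(f_i+b_i+b_iz)\Big\rangle_m. \tag{13}$$

By Proposition 10(ii), the product is coefficientwise bounded by a product $\prod_j(n_j+z)$ with $n_j\in\{1,2,3\}$ and $\sum_jn_j=d$. Therefore (13) is at most $N(d,m)$. $\blacksquare$

## 7 Consequences and examples

We first evaluate formula (2), and then return to the uniqueness results of [2].

**Corollary 14.** *(i) One has $N(d,m)\le2^d$, with equality if and only if $m\ge d$.*

*(ii) For fixed $m$ and $d\to\infty$,*

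$$N(d,m)\sim\frac1{m!}\Big(\frac d9\Big)^mM(d).$$

*In particular, $N(d,m)$ is of order $d^m3^{d/3}$.*

**Proof.** (i) The sum of all coefficients of the polynomial in (2) is $2^a3^b4^c$. This is less than $2^d$ unless $a=d$. For $a=d$ the value in (2) is $r_m(d)$, which equals $2^d$ exactly for $m\ge d$.

(ii) The value in (2) is at most

$$(m+1)d^m\,2^b3^c=(m+1)d^m\,3^{d/3}\,3^{-a/3}(8/9)^{b/3}.$$

For bounded $a$ and $b$ it is asymptotic to $2^b3^c(d/9)^m/m!$. Comparing the two expressions shows that $a$ and $b$ remain bounded for the maximizers. Finally, the maximum $M(d)$ of $2^b3^c$ is attained with $a\le1$ and $b\le2$. $\blacksquare$

**Corollary 15.** *For all $d,m,\Omega$ as in Theorem 13 there are $A_0,\dots,A_m$ and $a_0$ such that*

$$\dot x=A(u(t))x+\eta a_0$$

*has exactly one chain control set for $\eta=0$, and exactly $N(d,m)$ for every $\eta\ne0$. In the latter case the control flow has $N(d,m)$ chain recurrent components, and $(u,x)\mapsto(u,x,1)$ maps all of them into the central Selgrade bundle.*

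**Proof.** Take an extremal system from Theorem 13. For $\eta\ne0$ the map $x\mapsto\eta x$ carries its chain control sets onto those of the system above. For $\eta=0$ the system is split, so its chain control set is unique by [2, Theorem 29]. The last assertion holds since the lift of every chain recurrent point of an affine flow lies in the central Selgrade bundle [2, Corollary 14(i)]. $\blacksquare$

**Example 16.** The scalar system $\dot x=ux+1$ with $\Omega=[-1,1]$ is a tridiagonal block. The constant controls $u=-1$ and $u=1$ give the equilibria $1$ and $-1$, of indices $0$ and $1$. They lie in different chain control sets, so $N(1,1)=2$ is attained. For a single input in $\mathbb R^{10}$, five blocks (9) of size two give $\langle(2+z)^5\rangle_1=112$ chain control sets. By the proof of Corollary 14, for fixed $m$ all but boundedly many blocks in the extremal systems of Section 4 have size three.

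**Remark 17.** The proof of Theorem 13 also shows why the most obvious classes of systems do not exhibit exponential growth for fixed $m$. If $A_0,\dots,A_m$ generate a solvable Lie algebra, all $V_i$ are one dimensional, and (13) gives the polynomial bound $\sum_{k\le m}\binom dk$. If they generate a Lie algebra containing $\mathfrak{sl}(d,\mathbb R)$, there is a single factor with linearly ordered weights, and hence there are at most $d+1$ chain control sets. For $d=10$ and $m=1$ both bounds equal $11$.
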